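# Superconvergence in Event-Triggered Cooperative Robust Practical Output Regulation for a Class of Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the accuracy of the event-triggered cooperative regulator of Liu and Huang as its threshold $\delta$ tends to zero. The agents are linear and minimum phase with relative degree $r$, and the exosystem is neutrally stable. The plant parameters and the exogenous signal are fixed, no steady-state input is constant, and the triggering rule satisfies a small-gain condition. We first show that the ultimate error has exact order $\delta^{1/2}$ for every choice of the internal model. Then we let the internal model use its current state in place of its sampled state, and find that the order depends on its coordinates. In skew-symmetric coordinates, the same triggering rule becomes nearly periodic and the error has exact order $\delta^{(r+1)/2}$. We compute the leading term. For almost all input gains, its graph-dependent part vanishes if and only if $r$ is even. Finally, for rationally independent frequencies, we show that almost every choice of coordinates gives order $\delta^{1/2}$, and we characterize the sampling mechanisms for which the modified regulator is better than first-order accurate.

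## 1 Introduction

Event-triggered control updates the input when a measured deviation reaches a threshold [1]. It is expected to use samples more efficiently than a clock, as was proved for a noisy integrator in [2]. Reference [3] showed that this comparison can be reversed in large consensus networks, and [4] studied the effect of the norm used in the triggering rule. For stabilization problems, [5] and [6] described situations in which the inter-event times become nearly constant or periodic.

In output regulation, a held input cannot reproduce a sinusoid, so an intersample ripple remains [7]. Liu and Huang [8] combined the distributed internal model of [9] with a triggering rule of threshold $\delta$, and proved an ultimate error bound proportional to $\delta^{1/2}$. Upper bounds were later obtained for periodic event triggering [10], for an unknown exosystem [11], and for periodically emulated regulators [12]. Reference [13] obtained exact regulation by a different, dynamic mechanism. To our knowledge, the true order of the error left by the design in [8] has not been determined.

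That design has a feature which suggests a further question. Its internal model is built from an arbitrary controllable pair $(M,Q)$ with $M$ Hurwitz. A change of coordinates in this model is invisible in continuous time, but the triggering rule monitors the Euclidean norm of its entire state deviation. Can the coordinates affect the accuracy? We show that they can change its order.

Our results concern a fixed plant and a fixed exogenous signal for which no steady-state input is constant. They go beyond the existing upper bounds in four respects. First, we find the coefficient of $\delta^{1/2}$ in the error and show that it never vanishes for the control law of [8]. Second, two changes inside the internal model reduce the error to exact order $\delta^{(r+1)/2}$, while the inter-event times remain of order $\delta^{1/2}$. These changes require no knowledge of the plant. Third, we compute the remaining error and its propagation through the digraph under asynchronous sampling. Finally, for rationally independent frequencies, we show that any mechanism which makes the modified regulator better than first-order accurate must keep the mean age of its samples constant to leading order.

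Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}$ stacks vectors, $\circ$ is the entrywise product, and
$$\varepsilon=\sqrt\delta,\qquad \|f\|_a=\limsup_{t\to\infty}\|f(t)\|.$$
For a signal $f$, we write $f=O(\varepsilon^j)$ if $\|f\|_a\le C\varepsilon^j$ for all small $\varepsilon$, and $f=o(\varepsilon^j)$ if $\|f\|_a/\varepsilon^j\to0$. We say that $f$ has *exact order* $\varepsilon^j$ if $\|f\|_a/\varepsilon^j$ stays between two positive constants. These estimates are uniform in the initial states of the agents and controllers. Derivatives at triggering instants are right derivatives.

## 2 Problem formulation and preliminaries

As in [8], the agents $i=1,\dots,N$ are
$$
\begin{aligned}
\dot z_i&=A_{1i}z_i+A_{2i}\xi_{1i}+E_{0i}v,\\
\dot\xi_{si}&=\xi_{(s+1)i},\quad s=1,\dots,r-1,\\
\dot\xi_{ri}&=A_{3i}z_i+\sum_{s=1}^rc_{si}\xi_{si}+E_{ri}v+b_iu_i,\qquad y_i=\xi_{1i},
\end{aligned}\tag{1}
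$$
with scalar $u_i,y_i$ and $b_i>0$. The leader is
$$\dot v=Sv,\qquad y_0=Fv.\tag{2}$$
The coefficients other than $S$ depend continuously on an unknown parameter $w$ in a compact set $\mathbb W$. In the analysis, $w$ and $v(0)$ are fixed, and constants may depend on them.

Let $\bar a_{ij}\in\{0,1\}$ be the adjacency coefficients of the communication digraph on $\{0,\dots,N\}$, with $\bar a_{ii}=0$. Put
$$e_i=y_i-y_0,\qquad e_{vi}=\sum_{j=0}^N\bar a_{ij}(y_i-y_j).$$
Then $e_v=He$, where $h_{ii}=\sum_{j=0}^N\bar a_{ij}$ and $h_{ij}=-\bar a_{ij}$ for $j\ne i$.

Agent $i$ samples at times $0=t_0^i<t_1^i<\cdots$. On $[t_k^i,t_{k+1}^i)$, we consider the control law
$$
\begin{aligned}
u_i(t)&=\Psi\eta_i(t_k^i)-K\zeta_i(t_k^i),\\
\dot\eta_i(t)&=(A-G)\eta_i(t)+G\eta_i(t_k^i)-QK\zeta_i(t_k^i),\\
\dot\zeta_i(t)&=A_o\zeta_i(t)+B_oe_{vi}(t_k^i).
\end{aligned}\tag{3}
$$
The matrix $G$ is arbitrary, and the other matrices are given in Section 3. Let $p_i=\mathrm{col}(\eta_i,\zeta_i,e_{vi})$ and $\tilde p_i(t)=p_i(t_k^i)-p_i(t)$. The triggering rule of [8] is
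$$
t_{k+1}^i=\inf\{t>t_k^i:\ \|\tilde p_i\|^2\ge\sigma(\|\zeta_i\|^2+e_{vi}^2)+\beta \mathrm e^{-\alpha t}+\delta\},\tag{4}
$$
where $\sigma,\beta\ge0$ and $\alpha>0$ are fixed.

**Remark 2.1.** Every law (3) belongs to the digitally implementable class formulated in [8]. The law designed there is the case $G=Q\Psi$, for which $\dot\eta_i=M\eta_i+Qu_i$. All choices of $G$ have the same continuous-time version.

**Problem 1.** Determine the order of $\|e\|_a$ as $\delta\to0$, and its dependence on $G$, on the coordinates of $\eta_i$, and on the digraph.

We make the following assumptions, of which the first three are those of [8].

**Assumption 1.** $S$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.

**Assumption 2.** Every $A_{1i}$ is Hurwitz for all $w\in\mathbb W$.

**Assumption 3.** Every node of the digraph can be reached from node $0$.

**Assumption 4.** None of the steady-state inputs $u_i^*$, defined in Section 3, is constant.

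**Remark 2.2.** Assumption 3 makes $H$ invertible. Assumption 4 says that no agent can be regulated in steady state by holding a single input value.

## 3 The existing result

We recall the construction of [9], as presented in [8]. Let $m$ be the minimal polynomial of $S$, let $\nu$ be its degree, and let $\Phi$ be its companion matrix with ones on the superdiagonal. Put $\Gamma=[1,0,\dots,0]$. For a controllable single-input pair $(M,Q)$ of dimension $\nu$ with $M$ Hurwitz, the equation $T\Phi-MT=Q\Gamma$ has a unique solution, which is invertible. Set
$$\Psi=\Gamma T^{-1},\qquad A=M+Q\Psi=T\Phi T^{-1}.$$
The eigenvalues of $A$ are simple and lie on the imaginary axis, and $(\Psi,A)$ is observable.

Define $\Pi_i$ and $U_i$ by
$$
\Pi_iS=A_{1i}\Pi_i+A_{2i}F+E_{0i},\qquad
b_iU_i=FS^r-A_{3i}\Pi_i-E_{ri}-\sum_{s=1}^rc_{si}FS^{s-1}.
$$
The steady-state input is $u_i^*=U_iv$. The steady state of the internal model is $\theta_i=T\,\mathrm{col}(U_iv,\dots,U_iS^{\nu-1}v)$. For all $t\in\mathbb R$,
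$$\dot\theta_i=A\theta_i,\qquad u_i^*=\Psi\theta_i.\tag{5}$$

**Lemma 3.1** ([9]; [8, Lemma 3.1]). *Under Assumptions 1–3, there are a Hurwitz matrix $A_o$, a column $B_o$ and a row $K$ with the following property. When $t_k^i$ is replaced by $t$ in (3) and $v=0$, the closed-loop matrix $A_c$ is Hurwitz for all $w\in\mathbb W$.*

We fix such gains. In particular,
$$\dot X=A_cX+f\quad\Longrightarrow\quad \|X\|_a+\|\dot X\|_a\le C\|f\|_a.\tag{6}$$

We also use two classical tools. The first is Demidovich's theorem.

**Lemma 3.2** (see [14]). *Let $\mathcal F(t,X)$ be continuous and $C^1$ in $X$, with $\mathcal F(\cdot,0)$ bounded. Suppose that, for some $P>0$ and $c>0$,*
$$(X-Y)^TP(\mathcal F(t,X)-\mathcal F(t,Y))\le-c\|X-Y\|^2$$
*for all $t,X,Y$. Then $\dot X=\mathcal F(t,X)$ has exactly one solution bounded on $\mathbb R$.*

The second is the family of normalized Bernoulli functions [15]. They are $1$-periodic and are defined by
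$$\frac{z\mathrm e^{sz}}{\mathrm e^z-1}=\sum_{j\ge0}\mathcal B_j(s)z^j,\qquad 0\le s<1.\tag{7}$$
They satisfy $|\mathcal B_j|\le1$. For $j\ge2$, $\mathcal B_j$ is Lipschitz, has mean zero, and has derivative $\mathcal B_{j-1}$. Also, for $j\ge2$, $\mathcal B_j(0)=0$ if and only if $j$ is odd. Raabe's formula is
$$\frac1q\sum_{k=0}^{q-1}\mathcal B_j(s+k/q)=q^{-j}\mathcal B_j(qs).\tag{8}$$

## 4 Main Result

Put $\bar z_i=z_i-\Pi_iv$, $\bar\xi_{si}=\xi_{si}-FS^{s-1}v$ and $\bar\eta_i=\eta_i-\theta_i$. Write $\tilde p_i=\mathrm{col}(\tilde\eta_i,\tilde\zeta_i,\tilde e_{vi})$. The closed-loop system is
$$
\begin{aligned}
\dot{\bar z}_i&=A_{1i}\bar z_i+A_{2i}\bar\xi_{1i},\qquad \dot{\bar\xi}_{si}=\bar\xi_{(s+1)i}\quad(s<r),\\
\dot{\bar\xi}_{ri}&=A_{3i}\bar z_i+\sum_sc_{si}\bar\xi_{si}+b_i\Psi(\bar\eta_i+\tilde\eta_i)-b_iK(\zeta_i+\tilde\zeta_i),\\
\dot{\bar\eta}_i&=A\bar\eta_i+G\tilde\eta_i-QK(\zeta_i+\tilde\zeta_i),\\
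\dot\zeta_i&=A_o\zeta_i+B_o(e_{vi}+\tilde e_{vi}),\qquad e_i=\bar\xi_{1i}.
\end{aligned}\tag{9}
$$
With $x=\mathrm{col}(\bar z,\bar\xi,\bar\eta,\zeta)$, it takes the form
$$\dot x=A_cx+\sum_iB_i\tilde p_i,\qquad p_i=J\theta_i+C_ix,\qquad e=C_ex,\tag{10}$$
where $J=\mathrm{col}(I,0,0)$ and $C_ix=\mathrm{col}(\bar\eta_i,\zeta_i,e_{vi})$.

Let $D_ix=\mathrm{col}(\zeta_i,e_{vi})$, $D=\mathrm{col}(D_1,\dots,D_N)$ and $B=[B_1,\dots,B_N]$. Let $P$ solve $A_c^TP+PA_c=-2I$. Whenever (4) is used, we impose a small-gain condition of the type used in [8]:
$$\kappa:=\sqrt\sigma\,\|PB\|\,\|D\|<1.\tag{11}$$

The speed and direction of the steady-state internal model are
$$\rho_i(t)=\|\dot\theta_i(t)\|,\qquad d_i(t)=\dot\theta_i(t)/\rho_i(t).$$
Since $\mathrm e^{At}$ is bounded on $\mathbb R$, Assumption 4 keeps $\rho_i$ between positive constants.

On $[t_k^i,t_{k+1}^i)$, define the age of the sample, the interval length, and the interpolated event count by
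$$a_i(t)=t-t_k^i,\qquad \ell_i(t)=t_{k+1}^i-t_k^i,\qquad n_i(t)=k+a_i(t)/\ell_i(t).$$
A sampling mechanism indexed by $\varepsilon$ is called *admissible* if $t_k^i\to\infty$ and $\ell_i=O(\varepsilon)$ for every $i$.

**Lemma 4.1.** *Let Assumptions 1–4 hold.*

*(a) For every admissible mechanism, $x,\dot x=O(\varepsilon)$ and*
$$\tilde p_i=-a_iJ\dot\theta_i+O(\varepsilon^2).\tag{12}$$

*(b) Under (11), the mechanism (4) is admissible, and*
$$\ell_i\rho_i=\sqrt{\varepsilon^2+\sigma\|D_ix\|^2}+O(\varepsilon^2).\tag{13}$$

*Proof.* (a) For large $t$,
$$\|\tilde p_i(t)\|\le C\varepsilon\Big(1+\sup_{[t-C\varepsilon,t]}\|\dot x\|\Big).$$
Since $A_c$ is Hurwitz, it follows that $\sup_{[0,t]}\|\dot x\|\le C_0+C\varepsilon\sup_{[0,t]}\|\dot x\|$, where $C_0$ depends on the solution. Thus $\dot x$ is bounded for small $\varepsilon$. Now (6) gives $\|x\|_a+\|\dot x\|_a\le C\varepsilon(1+\|\dot x\|_a)$, so $x,\dot x=O(\varepsilon)$. Taylor's formula for $\theta_i$ gives (12).

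(b) Boundedness is proved as in [8]. On the maximal interval of existence, (4) implies
$$\frac{d}{dt}x^TPx\le-2(1-\kappa)\|x\|^2+2\|PB\|\,\|x\|\sqrt{N(\beta\mathrm e^{-\alpha t}+\varepsilon^2)}.$$
Hence $x$, $\tilde p_i$ and $\dot p_i$ are bounded. Since $p_i$ moves by at least $\varepsilon$ between events, events do not accumulate and the solution is global. The same inequality, with (4) and (10), gives $x,\tilde p_i,\dot x=O(\varepsilon)$.

Choose $c,s_0>0$ such that $\|\theta_i(t+s)-\theta_i(t)\|\ge cs$ for all $t$ and $0\le s\le s_0$. If $t$ is large, $s\le s_0$, and $[t,t+s]$ lies in one inter-event interval, then
$$cs\le\|\tilde p_i(t)-\tilde p_i(t+s)\|+C\varepsilon s\le C\varepsilon(1+s).$$
For small $\varepsilon$, this forces $s\le C\varepsilon<s_0$. So each agent triggers infinitely often and $\ell_i=O(\varepsilon)$.

Finally, equality holds in (4) as $t\uparrow t_{k+1}^i$. Substituting (12) gives (13) at that endpoint. Across the interval, $\rho_i$ changes by $O(\varepsilon)$ and $x$ by $O(\varepsilon^2)$, so (13) holds throughout. ∎

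These expansions lead to the averaged system
$$\dot X=\mathcal F(t,X):=A_cX-\frac12\sum_i\sqrt{1+\sigma\|D_iX\|^2}\;B_iJd_i(t).\tag{14}$$

**Proposition 4.1.** *Under Assumptions 1–4 and (11), system (14) has a unique solution $X^*$ bounded on $\mathbb R$. Under the mechanism (4),*
$$x=\varepsilon X^*+O(\varepsilon^2),\qquad \|e\|_a=\gamma\varepsilon+O(\varepsilon^2),\qquad \gamma:=\sup_{t\in\mathbb R}\|C_eX^*(t)\|.\tag{15}$$
*Moreover, $\gamma=0$ if and only if, for every $i$, there is a function $\mu_i$ bounded on $\mathbb R$ such that*
$$\dot\mu_i=A\mu_i-Gd_i,\qquad \Psi\mu_i=\Psi d_i.\tag{16}$$
*In that case $DX^*\equiv0$.*

*Proof.* The map $s\mapsto\sqrt{1+\sigma s^2}$ is $\sqrt\sigma$-Lipschitz. Hence Lemma 3.2 applies with $c=1-\kappa$.

Suppose that $\dot X=\mathcal F(t,X)+f$. Differentiating $(X-X^*)^TP(X-X^*)$ gives $\|X-X^*\|_a\le C\|f\|_a$. If $X$ is bounded on $\mathbb R$, the same estimate holds in the supremum norm on $\mathbb R$.

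The function $\frac12a_i(\ell_i-a_i)$ is continuous, is $O(\varepsilon^2)$, and has derivative $\ell_i/2-a_i$. By (10), (12) and (13), the function
$$X=\varepsilon^{-1}\Big(x-\frac12\sum_ia_i(\ell_i-a_i)B_iJ\dot\theta_i\Big)$$
satisfies $\dot X=\mathcal F(t,X)+O(\varepsilon)$. This proves the first formula in (15).

By Assumption 1, there are $s_n\to\infty$ with $\mathrm e^{As_n}\to I$. Then $d_i(\cdot+s_n)\to d_i$ uniformly, and the supremum estimate gives $X^*(\cdot+s_n)\to X^*$ uniformly. Therefore $\|C_eX^*\|_a=\gamma$, which completes (15).

If $\gamma=0$, all $\bar\xi$ components of $X^*$ vanish. Its $\bar z$ and $\zeta$ components then solve homogeneous Hurwitz equations and are bounded on $\mathbb R$, so they also vanish. The remaining equations are (16) with $\mu_i=2\bar\eta_i$. Conversely, (16) gives the bounded solution $\mathrm{col}(0,0,\mu/2,0)$ of (14), which must be $X^*$. ∎

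Let $\mathcal R$ be the range of $A$. Let $\mathsf P_\lambda$ be the rank-one spectral projection of $A$ at the eigenvalue $\lambda$. Consider the conditions
$$A^T(A+A^T)A=0,\qquad \mathsf P_\lambda G\mathsf P_\lambda=0\ \text{ for every eigenvalue }\lambda\ne0.\tag{17}$$
The first says that $\mathrm e^{At}$ preserves the Euclidean norm on $\mathcal R$.

**Theorem 4.1.** *Let Assumptions 1–4 and (11) hold, and use (3) with (4).*

*(a) If $G=Q\Psi$, then $\gamma>0$. Thus the regulator of [8] has an error of exact order $\delta^{1/2}$ for every pair $(M,Q)$.*

*(b) If (17) holds, then $\gamma=0$.*

*(c) Suppose that (17) fails and that, for some $i$, the linear map $v(0)\mapsto\dot\theta_i(0)$ is onto $\mathcal R$. Then $\gamma>0$ for every $v(0)$ that satisfies Assumption 4 and lies outside a proper algebraic set.*

The surjectivity in (c) means that every nonzero frequency of $S$ can appear in $u_i^*$.

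*Proof.* (a) With $G=Q\Psi$, (16) gives $\dot\mu_i=M\mu_i$. Boundedness on $\mathbb R$ forces $\mu_i=0$. Then $\dot u_i^*=\rho_i\Psi d_i=0$, contrary to Assumption 4.

(b) Each $\rho_i$ is constant, so $d_i=\sum_{\lambda\ne0}\mathrm e^{\lambda t}\hat d_\lambda$ with $\hat d_\lambda=\mathsf P_\lambda d_i(0)$. Since $\mathsf P_\lambda G\hat d_\lambda=0$, the equation $(A-\lambda I)\hat\mu_\lambda=G\hat d_\lambda$ is solvable. By observability, adding a multiple of the eigenvector gives $\Psi\hat\mu_\lambda=\Psi\hat d_\lambda$. The real part of $\sum_\lambda\mathrm e^{\lambda t}\hat\mu_\lambda$ solves (16).

(c) Suppose that $\gamma=0$. Apply $m(d/dt)$ to the second equation in (16), and use the first equation and $m(A)=0$. This eliminates $\mu_i$ and yields
$$\Psi d_i^{(\nu)}+\sum_{j<\nu}N_jd_i^{(j)}=0,$$
where the constant rows $N_j$ do not depend on $v(0)$.

For $\chi\in\mathcal R$, put $q(\chi)=\|\chi\|^2$ and $q_1(\chi)=2\chi^TA\chi$. With $\chi=\dot\theta_i$, induction gives
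$$d_i^{(j)}=q^{-j-1/2}\big(c_jq_1^j\chi+qV_j(\chi)\big),\qquad c_j=\prod_{l=0}^{j-1}\big(-l-\tfrac12\big)\ne0,$$
where $V_j$ is a vector polynomial. Consequently, $\dot\theta_i(0)$ is a zero of a fixed polynomial on $\mathcal R$ of the form
$$\pi(\chi)=c_\nu q_1(\chi)^\nu\,\Psi\chi+q(\chi)V(\chi).$$

Suppose that $\pi\equiv0$. The form $q$ is positive definite and $\dim\mathcal R\ge2$, so $q$ is irreducible over $\mathbb R$. The linear form $\Psi\chi$ is nonzero on $\mathcal R$ by observability. Hence $q$ divides $q_1$, so $q_1=cq$ for a constant $c$. Along $\dot\chi=A\chi$, this says $\dot q=cq$. Boundedness on $\mathbb R$ forces $c=0$, which is the first condition in (17). Thus, if that condition fails, $\gamma=0$ confines $\dot\theta_i(0)$ to a proper algebraic subset of $\mathcal R$.

Now suppose that the first condition holds, but $\mathsf P_\lambda G\mathsf P_\lambda\ne0$ for some $\lambda\ne0$. By (16), the derivative of the bounded function $\mathrm e^{-\lambda t}\mathsf P_\lambda\mu_i$ has mean $-\mathsf P_\lambda G\mathsf P_\lambda d_i(0)$. This mean must vanish, which confines $\dot\theta_i(0)$ to a proper subspace of $\mathcal R$.

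In both cases, surjectivity gives a proper algebraic set of initial values $v(0)$. ∎

**Remark 4.1.** Replacing $(M,Q)$ by $(LML^{-1},LQ)$ replaces $(A,\Psi,\theta_i)$ by $(LAL^{-1},\Psi L^{-1},L\theta_i)$. The continuous-time controller has the same transfer function, so the same gains can be used. Condition (11) is imposed in the new coordinates. By Assumption 1, some $L$ makes $LAL^{-1}$ skew-symmetric, and this $L$ does not depend on the plant. On the other hand, constant speed requires $\langle L\dot\theta_i(0),LA\dot\theta_i(0)\rangle=0$. This is a nontrivial polynomial equation in $L$, so it fails for almost every $L$.

From now on we take $G=0$. Theorem 4.1(b) gives only an $O(\varepsilon^2)$ bound. To go further, we need a reference trajectory that accounts for the hold to all orders.

Let each $\tau_i$ be a fixed positive multiple of $\varepsilon$. Put $\varphi(z)=(1-\mathrm e^{-z})/z$, and define $\vartheta_i=\varphi(\tau_iA)^{-1}\theta_i$ for small $\varepsilon$. Then $\dot\vartheta_i=A\vartheta_i$, $\vartheta_i=\theta_i+O(\varepsilon)$, and
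$$\vartheta_i(t)-\vartheta_i(t-\tau_i)=\tau_i\dot\theta_i(t).\tag{18}$$
This identity links the hold to the triggering rule. If $\theta_i$ has constant speed, all chords of $\vartheta_i$ of duration $\tau_i$ have exactly the same length.

For $j=0,\dots,r$, define the Euler–Maclaurin correctors
$$\psi_{ij}(t)=\sum_{l\ge1}\binom{l+j-1}{j}(-1)^l\tau_i^{\,l+j}\,\mathcal B_{l+j}(n_i(t))\,\Psi A^l\theta_i(t).\tag{19}$$
For small $\varepsilon$, these series converge uniformly and can be differentiated termwise between events. We have $\psi_{ij}=O(\varepsilon^{j+1})$, and $\psi_{ij}$ is continuous for $j\ge1$.

Let $g_i$ be the state vector whose only nonzero entry is $b_i$, in the position of $\bar\xi_{ri}$. Let $\hat x$ be $x$ with each $\bar\eta_i$ replaced by $\eta_i-\vartheta_i$. Put $J_e=\mathrm{col}(0,0,1)$ and
$$Y=\hat x-\sum_i\sum_{j=1}^r\psi_{ij}A_c^{j-1}g_i,\qquad \psi_{vi}=\sum_{j=1}^Nh_{ij}b_j\psi_{jr}.\tag{20}$$

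**Lemma 4.2.** *Let Assumptions 1–4 hold and $G=0$. Consider an admissible mechanism with $\Delta:=\max_i\|\ell_i-\tau_i\|_a\le C\varepsilon^2$. Then*
$$e_i=(C_eY)_i+b_i\psi_{ir},\qquad C_i\hat x=C_iY+J_e\psi_{vi},\tag{21}$$
$$\dot Y=A_cY+\sum_i\Big[\psi_{ir}A_c^rg_i+B_iJ_e\big(\psi_{vi}(t_k^i)-\psi_{vi}(t)\big)\Big]+O(\Delta+\varepsilon\|\dot Y\|_a),\tag{22}$$
$$\|Y\|_a+\|\dot Y\|_a\le C(\Delta+\varepsilon^{r+1}).\tag{23}$$

*Proof.* By induction using (9), for $1\le j\le r$ the vector $A_c^{j-1}g_i$ is supported on the entries $\bar\xi_{si}$ with $s\ge r-j+1$. Its entry at $s=r-j+1$ is $b_i$. This gives (21).

Put $\tilde u_i(t)=\Psi\vartheta_i(t_k^i)-u_i^*(t)$. Since $G=0$,
$$\dot{\hat x}=A_c\hat x+\sum_i\Big[g_i\tilde u_i+B_iC_i\big(\hat x(t_k^i)-\hat x(t)\big)\Big].$$
Using (7) with $z=-\tau_iA$ gives
$$\psi_{i0}(t)=\Psi\vartheta_i(t-\tau_ia_i/\ell_i)-u_i^*(t)=\tilde u_i(t)+O(\Delta).$$

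Now differentiate (19) for $j\ge1$. If $\dot n_i$ were $1/\tau_i$, the identity
$$\binom{l+j-1}{j}-\binom{l+j-2}{j}=\binom{l+j-2}{j-1}$$
would give exactly $\psi_{i,j-1}$. In fact $\dot n_i=1/\tau_i+O(\Delta/\varepsilon^2)$, and the derivative of (19) with respect to $n_i$ is $O(\varepsilon^{j+1})$. Hence
$$\dot\psi_{ij}=\psi_{i,j-1}+O(\Delta).$$

When (20) is differentiated, the correctors therefore telescope, leaving $\psi_{ir}A_c^rg_i$. Using (21) and $Y(t_k^i)-Y(t)=O(\varepsilon\|\dot Y\|_a)$ gives (22). The quantity $\|\dot Y\|_a$ is finite by Lemma 4.1(a). Applying (6) and absorbing $\varepsilon\|\dot Y\|_a$ gives (23). ∎

Suppose now that every $\rho_i$ is constant. Write $\mathcal B=\mathcal B_{r+1}$, and set
$$f_i=\frac{b_i\dot u_i^*}{\rho_i^{\,r+1}},\qquad f=\mathrm{col}(f_1,\dots,f_N),\qquad \phi_{ij}=n_j-\frac{\rho_j}{\rho_i}n_i.$$
Define the matrix $R(t)$ by
$$
R_{ij}(t)=\begin{cases}q^{-(r+1)}\mathcal B(q\phi_{ij}(t)),&\text{if }\rho_j/\rho_i\text{ is rational with reduced denominator }q,\\[2pt]0,&\text{if }\rho_j/\rho_i\text{ is irrational.}\end{cases}
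$$
In particular, $R_{ii}=\mathcal B(0)$.

**Theorem 4.2.** *Let Assumptions 1–4 and (11) hold, and use (3) and (4) with $G=0$. Suppose that every $\rho_i$ is constant, as is the case when $A$ is skew-symmetric. Then*
$$\ell_i=\frac{\varepsilon}{\rho_i}+O(\varepsilon^{r+2}),\tag{24}$$
$$e=\varepsilon^{r+1}\Big[H^{-1}(H\circ R)-\mathrm{diag}\big(\mathcal B(n_1),\dots,\mathcal B(n_N)\big)\Big]f+o(\varepsilon^{r+1}).\tag{25}$$
*Every $e_i$ has exact order $\delta^{(r+1)/2}$.*

*Proof.* *Step 1: the inter-event times.* The choice $\mu_i=d_i$ solves (16). Proposition 4.1 therefore gives $Dx=O(\varepsilon^2)$. By (13), Lemma 4.2 applies with $\tau_i=\varepsilon/\rho_i$.

Put $\Theta=\|Y\|_a+\|\dot Y\|_a+\varepsilon^{r+1}$. By (21), we also have $Dx=O(\Theta)$, so $\|Dx\|_a^2\le C\varepsilon^2\Theta$. Equality in (4) now gives
$$\|\eta_i(t_{k+1}^i)-\eta_i(t_k^i)\|^2=\varepsilon^2+O(\varepsilon^2\Theta).$$
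Since $\eta_i-\vartheta_i$ is a component of $Y$, it changes by $O(\varepsilon\Theta)$ in one interval. Thus
$$\|\vartheta_i(t_{k+1}^i)-\vartheta_i(t_k^i)\|=\varepsilon+O(\varepsilon\Theta).$$

The function $s\mapsto\|\vartheta_i(t)-\vartheta_i(t-s)\|$ has derivative $\rho_i+O(\varepsilon)$ on $(0,2\tau_i]$, uniformly in $t$. By (18), its value at $\tau_i$ is exactly $\varepsilon$. It follows that $\Delta\le C\varepsilon\Theta$.

By (23), $\Theta\le C(\varepsilon\Theta+\varepsilon^{r+1})$. For small $\varepsilon$, we obtain $\Theta\le C\varepsilon^{r+1}$ and $\Delta\le C\varepsilon^{r+2}$. This proves (24).

*Step 2: averaging the sampled ripple.* By (19),
$$b_i\psi_{ir}=-\varepsilon^{r+1}\mathcal B(n_i)f_i+O(\varepsilon^{r+2}).$$
Hence, by (22), $Z=Y/\varepsilon^{r+1}$ satisfies
$$\dot Z=A_cZ+\sum_j\mathcal B(n_j)f_j\,k_j-\sum_{i,j}h_{ij}\,\mathcal B(n_j(t_k^i))\,f_j\,B_iJ_e+O(\varepsilon),\tag{26}$$
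with constant vectors $k_j$.

For a scalar signal $h$ bounded independently of $\varepsilon$, let $\bar h(t)$ be its mean over $[t,t+W\varepsilon]$. Call $h$ *negligible* if
$$\lim_{W\to\infty}\limsup_{\varepsilon\to0}\|\bar h\|_a=0,$$
uniformly in the initial state. We claim that a forcing term $hf_jk$, with $h$ negligible and $k$ a constant vector, contributes $o(1)$ to $Z$. Indeed, the function
$$\check h(t)=\int_0^{W\varepsilon}\Big(1-\frac{s}{W\varepsilon}\Big)h(t+s)\,ds$$
is $O(W\varepsilon)$ and has derivative $\bar h-h$. Adding $\check hf_jk$ to the response and applying (6) bounds that response by $C(\|\bar h\|_a+W\varepsilon)$. This proves the claim.

The signal $\mathcal B(n_j)$ is negligible because its integral over every inter-event interval of agent $j$ is zero.

Next, (24) gives $\dot n_j=\rho_j/\varepsilon+O(\varepsilon^r)$. Therefore $\dot\phi_{ij}$ and $\dot R_{ij}$ are $O(\varepsilon^r)$. Also,
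$$n_j(t_k^i)=\phi_{ij}(t_k^i)+k\rho_j/\rho_i.$$
For fixed $W$ and small $\varepsilon$, a late window $[t,t+W\varepsilon]$ contains $\rho_iW+O(1)$ intervals of agent $i$, each of length $\tau_i(1+O(\varepsilon))$. Up to $O(1/W)+o(1)$, the window mean of $\mathcal B(n_j(t_k^i))$ is thus the mean of $\mathcal B(\phi_{ij}(t)+k\rho_j/\rho_i)$ over the corresponding consecutive integers $k$.

As $W\to\infty$, the latter mean tends to $R_{ij}(t)$, uniformly in the phase. For an irrational ratio, this is the uniform equidistribution of an irrational rotation. For a rational ratio, it is (8). Hence $\mathcal B(n_j(t_k^i))-R_{ij}(t)$ is negligible.

It follows that $Z=Z^0+o(1)$, where
$$\dot Z^0=A_cZ^0-\sum_i\bar f_i\,B_iJ_e,\qquad \bar f=(H\circ R)f.\tag{27}$$

*Step 3: the response of the network.* System (27) is the continuous-time closed loop with $e_{vi}$ replaced by $e_{vi}-\bar f_i$.

First freeze $R$. Then $\bar f$ is a sum of modes $\hat f\mathrm e^{\lambda t}$, where $\lambda$ is an eigenvalue of $A$. For each mode, take the amplitudes
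$$\hat e=H^{-1}\hat f,\qquad \hat\zeta_i=0,\qquad \hat\xi_{si}=\lambda^{s-1}\hat e_i,\qquad \hat z_i=(\lambda I-A_{1i})^{-1}A_{2i}\hat e_i.$$
Choose $\hat\eta_i\in\ker(A-\lambda I)$ so that the equation for $\bar\xi_{ri}$ holds. This is possible by observability.

Summing the modes gives a bounded solution of (27). It is linear in $R$ and has output $H^{-1}\bar f$. When the actual $R(t)$ is substituted, this function solves (27) up to $O(\|\dot R\|_a)=O(\varepsilon^r)$. By (6),
$$C_eZ=H^{-1}(H\circ R)f+o(1).$$
Together with (21), this proves (25).

*Step 4: the lower bound.* During one interval of agent $i$, both $f$ and $R$ change by $O(\varepsilon)$, while $\mathcal B(n_i)$ runs through its whole range. Thus (25) gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-(r+1)}\|e_i\|_a\ge\tfrac12(\max\mathcal B-\min\mathcal B)\,\|f_i\|_a>0.\qquad∎$$

**Remark 4.2.** The speed $\rho_i$ is proportional to $1/b_i$ and independent of the other input gains. Hence, for almost all $(b_1,\dots,b_N)$, every ratio $\rho_j/\rho_i$ with $j\ne i$ is irrational. In that case, (25) becomes
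$$e_i=\varepsilon^{r+1}\Big[\mathcal B(0)\sum_j(H^{-1})_{ij}h_{jj}f_j-\mathcal B(n_i)f_i\Big]+o(\varepsilon^{r+1}).$$
If $r$ is even, then $\mathcal B(0)=0$, and
$$\|e_i\|_a=\varepsilon^{r+1}\max|\mathcal B|\,\|f_i\|_a+o(\varepsilon^{r+1}).$$
This coefficient depends on neither the digraph nor the stabilizing gains.

If $r$ is odd, then $\mathcal B(0)\ne0$. Each agent samples its own ripple at a biased point, and the bias passes to the agents that follow it. The weight $(H^{-1})_{ij}h_{jj}$ is the expected number of visits to $j$ of a walk that starts at $i$, moves to a uniformly chosen neighbor, and stops at the leader. On a directed path, the sum is $f_1+\dots+f_i$.

Our last result shows that, for rationally independent frequencies, the near-periodicity in Theorem 4.2 is necessary in an averaged sense. Let $\mathcal E$ be the space of real solutions of $m(d/dt)u=0$. Equivalently, $\mathcal E$ consists of the functions $\Psi\mathrm e^{At}\chi$ with $\chi\in\mathbb R^\nu$.

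**Lemma 4.3.** *Let Assumption 1 hold, and let the distinct positive frequencies $\omega_j$ of $S$ be linearly independent over $\mathbb Q$. If $u\in\mathcal E$ is nonconstant, $a\in L^\infty(\mathbb R)$, and $a\dot u\in\mathcal E$, then $a$ is constant almost everywhere.*

*Proof.* With suitable phases $\phi_j=\omega_jt+\phi_j^0$, write
$$\dot u=\sum_jc_j\cos\phi_j,\qquad a\dot u=c_0'+\sum_j(c_j'\cos\phi_j+c_j''\sin\phi_j).$$
By Kronecker's theorem, the phases are dense in the torus. The inequality $|a\dot u|\le\|a\|_\infty|\dot u|$ between these two expressions therefore holds on the whole torus.

Taking $\phi_j=\pm\pi/2$ with all choices of signs gives $c_0'=c_j''=0$. The linear form $\sum_jc_j'x_j$ then vanishes on the kernel of $\sum_jc_jx_j$, so the two forms are proportional. Since $\dot u$ has isolated zeros, $a$ is constant almost everywhere. ∎

**Theorem 4.3.** *Let Assumptions 1–4 hold and $G=0$. Suppose that the distinct positive frequencies of $S$ are linearly independent over $\mathbb Q$.*

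*(a) Under (4) and (11), the error $e$ has exact order $\delta^{(r+1)/2}$ if every $\rho_i$ is constant, and exact order $\delta^{1/2}$ otherwise.*

*(b) For any admissible mechanism, $e=o(\varepsilon)$ if and only if*
$$\int_t^{t+W}a_i(s)\,ds-\int_{t-W}^ta_i(s)\,ds=o(\varepsilon)\quad\text{for every $i$ and every fixed }W>0.\tag{28}$$

*Proof.* (a) With $G=0$, condition (16) says that $\dot u_i^*/\rho_i\in\mathcal E$. By Lemma 4.3, this holds exactly when $\rho_i$ is constant. Apply Proposition 4.1 and Theorem 4.2.

(b) Take $\varepsilon_n\to0$ and corresponding solutions. Take times $s_n$ so large that the estimates of Lemma 4.1(a) hold pointwise on $[s_n-n,\infty)$ with a common constant. Along a subsequence:

- $x(s_n+\cdot)/\varepsilon_n$ converges locally uniformly to a bounded function $X$;
- $a_i(s_n+\cdot)/\varepsilon_n$ converges weak-* on bounded intervals to some $a_i^\infty\in L^\infty(\mathbb R)$;
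- $u_i^*(s_n+\cdot)$ converges in $\mathcal E$ to some $u_i^\infty$, which is nonconstant because time shifts preserve amplitudes.

Since $G=0$, we have $B_iJ\dot\theta_i=g_i\dot u_i^*$. By (10) and (12),
$$\dot X=A_cX-\sum_ia_i^\infty\dot u_i^\infty g_i.$$
The last paragraph of the proof of Proposition 4.1 applies to this system. It shows that $C_eX\equiv0$ if and only if $a_i^\infty\dot u_i^\infty\in\mathcal E$ for every $i$. By Lemma 4.3, this holds if and only if every $a_i^\infty$ is constant.

Suppose that $e=o(\varepsilon)$ and (28) fails. We can choose the sequence, with $s_n$ arbitrarily large, so that one fixed difference in (28) has modulus at least $c\varepsilon_n$ at $s_n$, with $c>0$. Taking $s_n$ large enough gives $C_eX\equiv0$, although the corresponding $a_i^\infty$ is not constant. This is a contradiction.

Conversely, suppose that (28) holds and $e\ne o(\varepsilon)$. Choose the sequence with $\|e(s_n)\|\ge c\varepsilon_n$. Take $s_n$ so large that, for the first $n$ positive rationals $W$ in some enumeration, the differences in (28) exceed their asymptotic norms by at most $\varepsilon_n^2$ on $[s_n-n,\infty)$. A primitive of $a_i^\infty$ then has vanishing second differences for all rational steps. It is continuous, hence affine. Thus $C_eX\equiv0$, contradicting $\|C_eX(0)\|\ge c$. ∎

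**Remark 4.3.** For $G=0$ and periodic sampling, Lemma 4.2 gives $e=O(\varepsilon^{r+1})$ in any coordinates. This order and the Bernoulli shape of the ripple are familiar from spline approximation [16], and we do not claim them as new. What Theorems 4.2 and 4.3 add is the condition under which the event-triggered loop reaches this order by itself, and the resulting network response. In the second case of Theorem 4.3(a), the rule (4) is worse than periodic sampling by a factor of at least $c\,\delta^{-r/2}$. This holds for periods equal to any fixed multiples of $\varepsilon$, including periods longer than all late inter-event times.

## 5 An Example

We evaluate the leading terms for the agents in the example of [8]. The numbers below come from the formulas of Section 4; no simulation was run.

The nominal data are $r=2$, $(A_{1i},A_{2i},A_{3i})=(-8,2,3)$, $(c_{1i},c_{2i},b_i)=(-25,-10,2)$, $E_{0i}=F=[1,0]$, $E_{2i}=[0,1]$ and $v(0)=\mathrm{col}(1,0)$. The design has
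$$A=S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad Q=\begin{bmatrix}0\\1\end{bmatrix},\quad A_o=\begin{bmatrix}-20&1\\-100&0\end{bmatrix},\quad B_o=\begin{bmatrix}20\\100\end{bmatrix},$$
with $\Psi=[15,8]$ and $K=[2,2]$. We take $\sigma=0$ and the directed path $0\to1\to\dots\to N$. Ordered by agent, $A_c$ is block triangular. Each diagonal block has characteristic polynomial
$$s^7+38s^6+566s^5+4612s^4+23025s^3+68294s^2+107820s+70600,$$
which is stable by the Routh test.

The amplitude of $u_i^*$ is $\frac12|24+9\mathrm i-9/(8+\mathrm i)|\approx12.32$. Since $\|\Psi\|=17$, we have $\rho_i\approx0.725$. In the first two cases below, the inter-event times have the same leading term, about $1.38\,\delta^{1/2}$.

1. Let $G=Q\Psi$, as in [8]. Then (14) is linear with sinusoidal forcing. Boundedness of its $\bar\eta_i$ component requires $K\zeta_i=-\Psi d_i/2$, which has amplitude $8.5$. The transfer function from $e_{vi}$ to $K\zeta_i$ is $(240s+200)/(s+10)^2$, whose modulus at $s=\mathrm i$ is about $3.093$. Hence agent $i$ has leading error about $2.75\,i\,\delta^{1/2}$.

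2. Let $G=0$. We have $\max|\mathcal B_3|=\sqrt3/216$ and $\|f_i\|_a\approx64.7$. By Remark 4.2, for almost all input gains near the nominal ones, every agent has leading error about $0.52\,\delta^{3/2}$.

3. Let $G=0$, and change the coordinates of the internal model by $L=\mathrm{diag}(1,2)$. Its orbit becomes an ellipse traversed at varying speed. By Theorem 4.3(a), the error returns to exact order $\delta^{1/2}$.

At $\delta=10^{-4}$, the leading error of agent 4 is about $0.11$ in the first case and $5\times10^{-7}$ in the second.

## 6 Conclusion

For fixed plants and exogenous signals with nonconstant steady-state inputs, we have shown that the regulator of [8] has an error of exact order $\delta^{1/2}$. If its internal model uses its current state and is realized in skew-symmetric coordinates, the same triggering rule gives exact order $\delta^{(r+1)/2}$, with an explicit leading term. For $G=0$ and rationally independent frequencies, these are the only two possible orders.

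For the remaining cases with $\gamma=0$, namely $G\ne0$, or dependent frequencies with a nonconstant speed, we have proved only the bound $O(\delta)$. Our estimates are also not uniform as a steady-state input approaches a constant. Both questions remain open.

## References

[1] P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, *IEEE Trans. Automat. Control* 52 (2007), 1680–1685.

[2] K. J. Åström and B. Bernhardsson, Comparison of Riemann and Lebesgue sampling for first order stochastic systems, *Proc. IEEE CDC*, 2002.

[3] D. Meister, F. Aurzada, M. A. Lifshits and F. Allgöwer, Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system, arXiv:2206.08862.

[4] D. Meister and F. Allgöwer, Performance implications of different $p$-norms in level-triggered sampling, arXiv:2309.03804.

[5] R. Postoyan, R. G. Sanfelice and W. P. M. H. Heemels, Explaining the "mystery" of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems, *IEEE Trans. Automat. Control* 68 (2023).

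[6] L. Zhu and Z. Chen, A sampling control framework and applications to robust and adaptive control, arXiv:2204.13855.

[7] G. F. Franklin and A. Emami-Naeini, Design of ripple-free multivariable robust servomechanisms, *IEEE Trans. Automat. Control* 31 (1986), 661–664.

[8] W. Liu and J. Huang, Event-triggered cooperative robust practical output regulation for a class of linear multi-agent systems, *Automatica* 85 (2017); arXiv:1605.01606.

[9] Y. Su and J. Huang, Cooperative robust output regulation of a class of heterogeneous linear uncertain multi-agent systems, *Int. J. Robust Nonlinear Control* 24 (2014), 2819–2839.

[10] S. Zheng, P. Shi, R. K. Agarwal and C. P. Lim, Periodic event-triggered output regulation for linear multi-agent systems, arXiv:2003.03560.

[11] Y. Qian and L. Liu, Event-triggered robust cooperative output regulation for a class of linear multi-agent systems with an unknown exosystem, arXiv:2403.00645.

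[12] L. Wang, L. Marconi and C. M. Kellett, Robust implementable regulator design of general linear systems, arXiv:2102.13413.

[13] J. Wu, M. Lu, F. Deng and J. Chen, Event-triggered cooperative robust output regulation of minimum-phase linear uncertain multi-agent systems, journal article, record at pure.bit.edu.cn.

[14] A. Pavlov, A. Pogromsky, N. van de Wouw and H. Nijmeijer, Convergent dynamics, a tribute to Boris Pavlovich Demidovich, *Systems Control Lett.* 52 (2004), 257–261.

[15] *NIST Digital Library of Mathematical Functions*, Chapter 24, Bernoulli and Euler Polynomials.

[16] D. L. Barrow and P. W. Smith, Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots, *Quart. Appl. Math.* 36 (1978), 293–304.
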